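# The Exact Worst-Case Exponent of Approximate Vanishing Ideal Computations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *approximate vanishing ideal* of a data set $X\subseteq[0,1]^n$ is generated by the polynomials with leading coefficient $1$, coefficient $\ell_1$-norm at most $\tau$, and mean squared error at most $\psi$ over $X$. Wirth, Kera, and Pokutta proved that the *oracle approximate vanishing ideal algorithm* (OAVI) stops by degree $D=\lceil\log_4(1/\psi)\rceil$, and so has output size $O(n^D)$, provided that $\tau\ge(3/2)^D$. We determine how far this can be improved. For small $\psi$ and at the price of one extra degree, $3/2$ can be replaced by any base above $\beta_*=1.3805\ldots$, whereas every base below $\beta_*$ multiplies the exponent of $n$ by a factor greater than one. More generally, we give a function $\Delta(\psi,\tau)$, defined by two elliptic integrals, such that $O(\log n)$ samples force output size $\Omega(n^{\lceil\Delta\rceil})$ for all $\psi$ and $\tau$. Conversely, OAVI stops by degree $(1+o(1))\Delta$ as $\psi\to0$ and $\tau\to\infty$ at arbitrary relative speeds.

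## 1 Introduction

Polynomials that nearly vanish on a data set describe its nonlinear structure and provide features for linear classifiers (Heldt et al., 2009; Livni et al., 2013). The *oracle approximate vanishing ideal algorithm* (OAVI) of Wirth and Pokutta (2022) finds such polynomials by least squares over an $\ell_1$-ball. It has two parameters, the vanishing tolerance $\psi$ and the radius $\tau$, and its learning guarantees favor small $\tau$.

Wirth et al. (2022) proved that OAVI scales linearly in the number of samples. Their argument rests on the product $\prod_{i=1}^d(x_i-\frac12)$, which is bounded by $2^{-d}$ on the unit cube and has coefficient norm $(3/2)^d$. It shows that the output has size $O(n^D)$ for $n$ features whenever $\tau\ge(3/2)^D$, where throughout
$$D=\lceil\log_4(1/\psi)\rceil .$$
We ask whether $3/2$ is the right base, and what a smaller radius costs. The degree is the exponent of $n$ in the running time, so an estimate up to constant factors answers neither question.

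### 1.1 Contributions

We compute the worst-case exponent together with its leading constant. It is the solution $\Delta=\Delta(\psi,\tau)$ of
$$\Delta\cdot\Phi\Big(\frac{\ln\tau}{\Delta}\Big)=\frac12\ln\frac1\psi,\tag{EXP}$$
where $\Phi$ is the explicit function in Definition 2.2.

**A lower bound for all parameters.** For all $\psi\in(0,1)$ and $\tau\ge2$, some data set with $O_{\psi,\tau}(\log n)$ samples forces output size at least $\binom n{\lceil\Delta\rceil}$ (Theorem 5.2). The bound has no error term and holds for every solver and every ordering of the features.

**A matching upper bound.** As $\psi\to0$ and $\tau\to\infty$, OAVI stops by degree $(1+o(1))\Delta$ on every data set (Theorem 5.5). For $\ln\tau=o(\ln(1/\psi))$, the formula simplifies to
$$\Delta\sim\frac{\ln^2(1/\psi)}{2\pi^2\ln\tau}.$$

**The critical radius.** The threshold base is not $3/2$ but
$$\beta_*=2^{-2/3}\exp\left(\frac{5\pi}{18\operatorname{agm}(5^{1/4},\varphi^{-1/2})}\right)=1.3805\ldots,\tag{1.1}$$
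where $\varphi$ is the golden ratio and $\operatorname{agm}$ is the arithmetic-geometric mean. For $\tau=\beta^D$ and small $\psi$, the worst-case output size is $O(n^{D+1})$ if $\beta>\beta_*$, and $\Omega(n^{(1+\delta)D})$ with $\delta=\delta(\beta)>0$ if $\beta<\beta_*$ (Theorem 5.6).

Our upper bounds are asymptotic and, like that of Wirth et al. (2022), assume an exact oracle. For bounded $\tau$, the lower bound remains valid, but we do not claim that it is sharp.

### 1.2 Related work

Output-size bounds that depend on the number of samples were given by Livni et al. (2013), Kera and Hasegawa (2021), and Wirth and Pokutta (2022). The closest result to ours is the sample-independent upper bound of Wirth et al. (2022). Our Lemma 3.2 is their argument with an arbitrary multi-affine polynomial in place of the product.

The extremal problem that arises is a multi-affine relative of the problems of Borwein et al. (1999), who showed that the least supremum on $[0,1]$ of a nonzero polynomial of degree at most $d$ with coefficients in $\{-1,0,1\}$ is $e^{-\Theta(\sqrt d)}$. Its dual asks for the coefficient weight needed to approximate the Boolean OR function. Buhrman et al. (1999) determined the small-error approximate degree of OR up to constant factors, and Chattopadhyay et al. (2025) studied approximate weight in general. These works leave open the constants in the exponent, which are what we need.

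Our main tool is a commuting tridiagonal matrix. This method goes back to Slepian and Pollak (1961). It was applied to the Hilbert matrix by Grünbaum (1982), to weighted Hankel matrices by Štampach and Šťovíček (2018), and, closest to our setting, to the Pascal matrix by Casper and Zurrián (2024). Our eigenvector estimates follow the standard approach to recurrences with slowly varying coefficients, see Kuijlaars and Van Assche (1999). The hard data sets combine the tensor power trick with Laplace's rule of succession.

## 2 Preliminaries

Throughout, $\psi\in(0,1)$, and $X\subseteq[0,1]^n$ consists of $m$ points. Terms, that is, monomials, are ordered degree-lexicographically. For a polynomial $g$, let $\|g\|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. We write $x_T=\prod_{i\in T}x_i$ and $|\mathbf x|=\sum_ix_i$.

**Definition 2.1** (Approximately vanishing polynomial). A polynomial $g$ is *$(\psi,1,\tau)$-approximately vanishing* over $X$ if its leading coefficient is $1$, $\|g\|_1\le\tau$, and $\operatorname{mse}(g,X):=\frac1m\sum_{\mathbf x\in X}g(\mathbf x)^2\le\psi$.

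Let $c(s)=s^2(1-s)$. On $[0,1]$, this cubic increases to $c(2/3)=4/27$ and then decreases.

**Definition 2.2** (Rate function). For $\lambda\in[0,4/27]$ and $s\in(0,1)$, let $\theta_\lambda(s)=2\operatorname{arcosh}\max\{1,\sqrt{\lambda/c(s)}\}$ and
$$A(\lambda)=\int_0^{2/3}\theta_\lambda(s)\,ds,\qquad B(\lambda)=\int_{2/3}^1\theta_\lambda(s)\,ds,\qquad R=A-2B.$$
For $t\ge0$, let $\Phi(t)=\max\{R(\lambda)\mid B(\lambda)\le t\}$.

The following facts are proved in Appendix A.

**Lemma 2.3** (Properties of $A$ and $B$). *The functions $A$ and $B$ are continuous and strictly increasing, with $A(\lambda)\sim\pi\sqrt\lambda$ and $B(\lambda)\sim2\lambda$ as $\lambda\to0$. The function $R$ increases strictly on $[0,1/8]$ and decreases on $[1/8,4/27]$. Moreover, $B(1/8)=\ln\beta_*$ with $\beta_*$ as in (1.1).*

Thus, $\Phi$ is continuous, strictly increasing on $[0,\ln\beta_*]$, and constant afterwards. It satisfies $\Phi(B(\lambda))=R(\lambda)$ for $\lambda\le1/8$, and
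$$\Phi(t)\sim\pi\sqrt{t/2}\qquad\text{as }t\to0.\tag{2.1}$$

## 3 Oracle approximate vanishing ideal algorithm (OAVI)

### 3.1 Algorithm overview

Given $X$, $\psi$, and $2\le\tau<\infty$, OAVI starts from $\mathcal O=\{1\}$ and $\mathcal G=\emptyset$. For $d=1,2,\ldots$, it forms the *border* $\partial_d\mathcal O$, the set of degree-$d$ terms whose proper divisors all lie in $\mathcal O$, and stops if the border is empty. Otherwise, it processes the terms $u\in\partial_d\mathcal O$ in increasing order. An oracle minimizes $\operatorname{mse}(g,X)$ over $g\in u+\operatorname{span}\mathcal O$ with $\|g\|_1\le\tau$. If the minimum is at most $\psi$, the minimizer joins $\mathcal G$. If not, $u$ joins $\mathcal O$.

Let $D^*(\psi,\tau)$ be the largest degree of a nonempty border over all $n$ and all $X\subseteq[0,1]^n$. Then
$$|\mathcal G|+|\mathcal O|\le\binom{n+D^*}{D^*}.\tag{3.1}$$

**Theorem 3.1** (Wirth et al., 2022). *If $\tau\ge(3/2)^D$, then $D^*(\psi,\tau)\le D$.*

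### 3.2 An extremal problem

Call a multi-affine polynomial $g$ in $d$ variables *monic* if its *top coefficient*, that of $x_1\cdots x_d$, equals $1$. Let $\|g\|_\infty$ be the maximum of $|g|$ on $[0,1]^d$, which is attained on $\{0,1\}^d$. For $\tau\ge1$, define
$$E_d(\tau)=\min\{\|g\|_\infty\mid g\text{ monic and multi-affine in }d\text{ variables},\ \|g\|_1\le\tau\}.$$

**Lemma 3.2** (Termination). *If $E_d(\tau)^2\le\psi$, then $D^*(\psi,\tau)\le d$.*

*Proof.* Let $g$ attain $E_d(\tau)$ and let $u=x_{i_1}\cdots x_{i_d}\in\partial_d\mathcal O$, with repetitions allowed. The polynomial $g(x_{i_1},\ldots,x_{i_d})$ is $u$ plus a combination of proper divisors of $u$. It is feasible for the oracle and has mean squared error at most $\psi$. Hence, no term of degree $d$ joins $\mathcal O$, and the next border is empty. ∎

Multiplying polynomials in disjoint variables gives
$$E_{d+d'}(\tau\tau')\le E_d(\tau)E_{d'}(\tau').\tag{3.2}$$
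The top coefficient of $g$ is $\sum_{\mathbf x\in\{0,1\}^d}(-1)^{d-|\mathbf x|}g(\mathbf x)$. Together with the example $\prod_i(x_i-\frac12)$, this gives
$$E_d(\tau)\ge2^{-d},\quad\text{with equality for }\tau\ge(3/2)^d.\tag{3.3}$$

Averaging over permutations of the variables keeps $g$ monic and increases neither norm. A symmetric $g=\sum_{k=0}^da_k\binom dk^{-1}\sum_{|T|=k}x_T$ has $\|g\|_1=\|\mathbf a\|_1$. Its value at a vertex with $z$ zeros is $(H\mathbf a)_z$, where
$$H_{z,k}=\binom{d-z}k\Big/\binom dk=\frac{(d-z)!\,(d-k)!}{d!\,(d-z-k)!},\qquad0\le z,k\le d,$$
with the convention $1/r!=0$ for $r<0$. Therefore,
$$E_d(\tau)=\min\{\|H\mathbf a\|_\infty\mid a_d=1,\ \|\mathbf a\|_1\le\tau\}.\tag{3.4}$$
The choice $\mathbf a=(0,\ldots,0,-1,1)$ gives $E_d(2)\le1/d$, so $D^*$ is always finite.

## 4 Solving the extremal problem

### 4.1 A commuting tridiagonal matrix

Let $b_z=(z+1)^2(d-z)$, so that $b_{-1}=b_d=0$. Define the symmetric tridiagonal matrix $K$ by
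$$4d^3(K\mathbf f)_z=b_z(f_z-f_{z+1})+b_{z-1}(f_z-f_{z-1})+zf_z,\qquad0\le z\le d.$$
It is positive semidefinite. Since $b_z=d^3(c(z/d)+O(1/d))$, its eigenvalues are at most $4/27+O(1/d)$. We extend $A$, $B$, and $R$ as constants to the right of $4/27$.

**Lemma 4.1** (Commutation). *It holds that $KH=HK$. Every eigenvector $\mathbf f$ of $K$ satisfies $f_0f_d\ne0$ and $H\mathbf f=(f_0/f_d)\mathbf f$.*

*Proof.* Let $r=d+1-z-k$ and $W=(d-z)!\,(d-k)!/(d!\,r!)$. Both are symmetric in $z$ and $k$, and
$$H_{z,k}=rW,\qquad(d-z)H_{z+1,k}=r(r-1)W,\qquad H_{z-1,k}=(r+k)W.$$
For $z=d$, the second identity reads $0=0$. For $z=0$, the third is not needed. Using $d-z=r+k-1$, we obtain
$$4d^3(KH)_{z,k}=W\big[(z+1)^2rk-z^2(r+k)k+zr\big]=W\big[r(2zk+z+k)-z^2k^2\big].$$
Thus, $KH$ is symmetric, so the symmetric matrices $K$ and $H$ commute.

Since $b_0,\ldots,b_{d-1}\ne0$, an eigenvector of $K$ with a given eigenvalue is determined by $f_0$, and also by $f_d$. Hence, $f_0f_d\neq0$, the spectrum is simple, and $H\mathbf f=h\mathbf f$ for some $h$. The last row of $H$ is $(1,0,\ldots,0)$, so $f_0=hf_d$. ∎

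Only the two end entries of each eigenvector therefore matter. We estimate them in Appendix B.

**Lemma 4.2** (End entries). *Uniformly over all $\mathbf f$ with $K\mathbf f=\lambda\mathbf f$ and $\|\mathbf f\|_2=1$,*
$$|f_0|=e^{-dA(\lambda)+o(d)}\qquad\text{and}\qquad|f_d|=e^{-dB(\lambda)+o(d)}.$$

**Lemma 4.3** (Approximate eigenvectors). *Fix $s\in(0,1)$. Let $\phi_z=\max\{0,1-|z-sd|/d^{3/5}\}$ and $v_z=(-1)^z\phi_z$. Then $\|K\mathbf v-c(s)\mathbf v\|_2=O(d^{-1/10})$. In particular, $K$ has an eigenvalue $c(s)+o(1)$.*

*Proof.* We have
$$4d^3(-1)^z(K\mathbf v)_z=b_z(\phi_z+\phi_{z+1})+b_{z-1}(\phi_z+\phi_{z-1})+z\phi_z.$$
Only the $O(d^{3/5})$ indices with $|z-sd|\le d^{3/5}+1$ contribute. For these, $b_z$ and $b_{z-1}$ equal $d^3(c(s)+O(d^{-2/5}))$, and $\phi_{z\pm1}=\phi_z+O(d^{-3/5})$. Each entry of $K\mathbf v-c(s)\mathbf v$ is thus $O(d^{-2/5})$, and the norm is $O(d^{3/10-2/5})$. The last claim follows since $\|\mathbf v\|_2\ge1$ for large $d$. ∎

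### 4.2 The exact rate

**Theorem 4.4** (Exact rate). *For every $t>0$, it holds that $E_d(e^{td})=e^{-d\Phi(t)+o(d)}$.*

*Proof.* For the upper bound, let $\lambda\in(0,1/8)$ satisfy $B(\lambda)<t$. By Lemma 4.3, $K$ has a unit eigenvector $\mathbf f$ with eigenvalue $\lambda+o(1)$. Put $\mathbf a=\mathbf f/f_d$. By Lemmas 4.1 and 4.2, for large $d$,
$$\|\mathbf a\|_1\le\frac{\sqrt{d+1}}{|f_d|}\le e^{td},\qquad\|H\mathbf a\|_\infty\le\frac{|f_0|}{f_d^2}=e^{-dR(\lambda)+o(d)}.$$
The supremum of $R(\lambda)$ over these $\lambda$ is $\Phi(t)$.

For the lower bound, let $\mathbf a$ attain (3.4) and fix $\eta>0$. Expanding in an orthonormal eigenbasis of $K$ gives
$$1=a_d=\sum_{\mathbf f}\langle\mathbf a,\mathbf f\rangle f_d.$$
The eigenvectors with $B(\lambda)>t+\eta$ contribute at most $(d+1)e^{td}e^{-(t+\eta)d+o(d)}=o(1)$ in total. Each of the others contributes at most
$$|\langle\mathbf a,\mathbf f\rangle f_d|=|\langle H\mathbf a,\mathbf f\rangle|\frac{f_d^2}{|f_0|}\le E_d(e^{td})\,e^{dR(\lambda)+o(d)}\le E_d(e^{td})\,e^{d\Phi(t+\eta)+o(d)}.$$
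Hence, $E_d(e^{td})\ge e^{-d\Phi(t+\eta)-o(d)}$. Let $\eta\to0$. ∎

Comparing Theorem 4.4 with (3.3) yields
$$\max\Phi=R(1/8)=\ln2.\tag{4.1}$$
By (3.2) and continuity, $\Phi$ is concave. It vanishes at $0$ and, by (2.1), is not linear near $0$. So $\Phi(t)/t$ decreases strictly from $\infty$ to $0$. Consequently, $x\mapsto x\Phi(\ln\tau/x)$ increases strictly from $0$ to $\infty$, and (EXP) has a unique solution $\Delta$, which is nonincreasing in $\tau$. By (4.1),
$$\Delta\ge\log_4(1/\psi),\quad\text{with equality if and only if }\tau\ge\beta_*^{\log_4(1/\psi)}.\tag{4.2}$$
If $\ln\tau=o(\ln(1/\psi))$, then $\ln\tau/\Delta\to0$, and (2.1) gives $\Delta\sim\ln^2(1/\psi)/(2\pi^2\ln\tau)$.

**Remark 4.5** (Approximate weight of OR). Let $w_d(\epsilon)$ be the least $\|g\|_1$ among polynomials within $\epsilon$ of $1-\mathrm{OR}$ on $\{0,1\}^d$. Symmetrization and linear programming duality give
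$$w_d(\epsilon)=\max\{a_d-\epsilon\|\mathbf a\|_1\mid\|H\mathbf a\|_\infty\le1\}=\max_{1\le\tau\le1/\epsilon}\frac{1-\epsilon\tau}{E_d(\tau)}.$$
Thus, $w_d(e^{-td})=e^{d\Phi(t)+o(d)}$. In particular, error $\beta^{-d}$ permits an exponential saving over the exact weight $2^d$ if and only if $\beta<\beta_*$.

## 5 OAVI in the worst case

### 5.1 Lower bound on $|\mathcal G|+|\mathcal O|$

Theorem 4.4 concerns a single term and its divisors. To bound the output size from below, we need one data set that is hard for about $n^d$ terms at once, although the oracle may also use terms that are not divisors.

We draw a hidden bias $p$ and then $n$ independent Bernoulli$(p)$ features. After conditioning, the features outside a given term act as powers of $p$. We therefore consider the convex set $\mathcal Q$ of polynomials in $d+1$ variables of the form
$$g(\mathbf x,p)=x_1\cdots x_d+\sum_{T\subsetneq\{1,\ldots,d\}}q_T(p)\,x_T,\qquad\|g\|_1\le\tau.$$
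Let $\mathbb E_p$ denote expectation over independent Bernoulli$(p)$ variables $x_1,\ldots,x_d$. The next lemma shows that access to $p$ does not improve on the rate $\Phi$, even for a fixed $d$.

**Lemma 5.1** (Hard mixture). *For all $d\ge1$ and $\tau>1$, there is a probability measure $\rho$ on $[0,1]$ such that*
$$\int\mathbb E_p[g(\mathbf x,p)^2]\,d\rho(p)\ge e^{-2d\,\Phi(\ln\tau/d)}\qquad\text{for all }g\in\mathcal Q.$$

*Proof.* The left-hand side is convex in $g$. It is affine and continuous in $\rho$, which ranges over a weak-$*$ compact convex set. By the minimax theorem (Fan, 1953), the maximum over $\rho$ and the infimum over $g$ can be exchanged. It thus suffices to fix $g\in\mathcal Q$ and prove the bound for $M=\max_{p\in[0,1]}\mathbb E_p[g(\mathbf x,p)^2]$.

Split $N=rd$ variables into blocks $\mathbf x^{(1)},\ldots,\mathbf x^{(r)}$ of size $d$, and let
$$p_j=\frac{d+|\mathbf x^{(1)}|+\cdots+|\mathbf x^{(j-1)}|}{(j+1)d}.$$
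Let $G$ be obtained from $\prod_{j=1}^rg(\mathbf x^{(j)},p_j)$ by replacing every positive exponent by $1$. This changes no value on $\{0,1\}^N$. Since $\|p_j\|_1\le1$, we have $\|G\|_1\le\tau^r$.

The variables of the last block occur only in the last factor. So the only term of that factor that contributes to the top coefficient of $G$ is $x_1^{(r)}\cdots x_d^{(r)}$, whose coefficient is $1$. By induction on $r$, $G$ is monic.

Let $\mu$ be the distribution on $\{0,1\}^N$ under which, given the earlier blocks, block $j$ consists of independent Bernoulli$(p_j)$ variables. Taking conditional expectations from the last block to the first gives $\mathbb E_\mu G^2\le M^r$.

The probability $\mu(\mathbf x)$ is a product of $N$ fractions, one per coordinate. The numerator is $d$ plus the number of coordinates in earlier blocks that have the same value. It is therefore at least $l$ at the $l$-th one, and at least $l$ at the $l$-th zero. The denominator at position $i$ is at most $i+2d$. For $|\mathbf x|=y$, it follows that
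$$\mu(\mathbf x)\ge\frac{y!\,(N-y)!\,(2d)!}{(N+2d)!}=\binom Ny^{-1}\binom{N+2d}{2d}^{-1}.$$
Hence, the average of $G^2$ over each level $\{|\mathbf x|=y\}$ is at most $\binom{N+2d}{2d}M^r$. The values of the symmetrization of $G$ are the level averages of $G$, so
$$E_{rd}(\tau^r)^2\le\binom{rd+2d}{2d}M^r.$$
Take $r$-th roots and let $r\to\infty$. The binomial coefficient is polynomial in $r$, and Theorem 4.4 with $t=\ln\tau/d$ gives $M\ge e^{-2d\Phi(t)}$. ∎

**Theorem 5.2** (Lower bound). *Let $\psi\in(0,1)$, $\tau\ge2$, $k=\lceil\Delta(\psi,\tau)\rceil$, and $n\ge\max\{k,2\}$. There is a set $X\subseteq[0,1]^n$ of $O_{\psi,\tau}(\log n)$ points such that, for every ordering of the features, no $(\psi,1,\tau)$-approximately vanishing polynomial has a square-free leading term of degree less than $k$. On this set, OAVI with any solver that returns feasible points outputs*
$$|\mathcal G|+|\mathcal O|\ge\sum_{j=0}^k\binom nj.$$
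*In particular, $D^*(\psi,\tau)\ge\lceil\Delta(\psi,\tau)\rceil$.*

*Proof.* The case $k=1$ is trivial, so let $d=k-1\ge1$. Since $d<\Delta$,
$$\gamma:=e^{-2d\,\Phi(\ln\tau/d)}-\psi>0.$$
Draw $p$ from the measure $\rho$ of Lemma 5.1, and then $\mathbf x\in\{0,1\}^n$ with independent Bernoulli$(p)$ entries.

Let $h$ have degree $d$, norm $\|h\|_1\le\tau$, and coefficient $1$ on a square-free term $x_S$ with $|S|=d$. Conditioning on $p$ and $(x_i)_{i\in S}$ maps every other term of $h$ to $p^jx_T$ for some $j\ge0$ and $T\subsetneq S$. The conditional expectation of $h$ thus lies in $\mathcal Q$. By Jensen's inequality, $\mathbb Eh^2\ge\psi+\gamma$.

There are at most $(n+1)^{2d}$ terms of degree at most $2d$. By Hoeffding's inequality and a union bound, some sample of size $O(\tau^4\gamma^{-2}d\log n)$ reproduces all their expectations within $\gamma/(4\tau^2)$. Perturb the sample inside $[0,1]^n$ to a set $X$ of distinct points, keeping these errors below $\gamma/(2\tau^2)$. Since $\|h^2\|_1\le\tau^2$, every $h$ as above satisfies $\operatorname{mse}(h,X)\ge\psi+\gamma/2$.

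If a polynomial has a square-free leading term of degree $j<d$, multiply it by $d-j$ distinct variables outside that term. This preserves its norm and does not increase its mean squared error, so the previous case applies. The first claim follows.

By induction on the degree, all square-free terms of degree less than $k$ join $\mathcal O$. All square-free terms of degree $k$ then lie in the border, and each contributes one element to $\mathcal G$ or $\mathcal O$. ∎

For $\tau\ge(3/2)^D$, we have $k=D$. The bound $\binom{n+D}D$ of Wirth et al. (2022) is then attained up to a factor $1+o(1)$ as $n\to\infty$.

**Remark 5.3** (Other algorithms). Let $k\le\ell\le n$. Consider any set of $(\psi,1,\tau)$-approximately vanishing polynomials over this $X$ such that every term of degree $\ell$ is divisible by one of their leading terms. For OAVI's generators, this holds with $\ell=D^*$. Each leading term divides at most $\binom{n-k}{\ell-k}$ square-free terms of degree $\ell$. The set therefore has at least $\binom nk/\binom\ell k$ elements, however it was computed.

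### 5.2 A matching upper bound

Theorem 4.4 covers radii that are exponential in the degree. For smaller radii, we use an explicit polynomial, constructed in Appendix C.

**Lemma 5.4** (Subexponential radii). *If $\tau\to\infty$ and $\ln\tau=o(d)$, then $-\ln E_d(\tau)\ge(1-o(1))\,\pi\sqrt{(d\ln\tau)/2}$.*

**Theorem 5.5** (Exact exponent). *For every $\epsilon>0$, there is a constant $C$ such that for all $\tau\ge C$ and $\psi\le1/C$,*
$$\Delta(\psi,\tau)\le D^*(\psi,\tau)\le(1+\epsilon)\Delta(\psi,\tau).$$
*As a function of $n$, the worst-case output size of OAVI is then $\Omega(n^\Delta)$ and $O(n^{(1+\epsilon)\Delta})$.*

*Proof.* The lower bounds are Theorem 5.2. For the upper bounds, let $d=\lfloor(1+\epsilon)\Delta\rfloor$. By Lemma 3.2 and (3.1), it suffices to show that
$$-\ln E_d(\tau)\ge\Delta\,\Phi(\ln\tau/\Delta).\tag{5.1}$$
Suppose that (5.1) fails along a sequence with $\psi\to0$ and $\tau\to\infty$. By (4.2), $\Delta\to\infty$. Passing to a subsequence, assume that $\ln\tau/\Delta\to t\in[0,\infty]$.

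1. If $t=\infty$, then by (3.3) and (4.1), the two sides of (5.1) eventually equal $d\ln2$ and $\Delta\ln2$.
2. If $0<t<\infty$, then Theorem 4.4, the monotonicity of $E_d$, and the continuity of $\Phi$ show that the ratio of the two sides tends to $(1+\epsilon)\Phi(t/(1+\epsilon))/\Phi(t)$. This exceeds $1$ because $\Phi(t)/t$ is strictly decreasing.
3. If $t=0$, then by Lemma 5.4 and (2.1), the ratio is at least $\sqrt{1+\epsilon}-o(1)$.

In each case, (5.1) eventually holds, a contradiction. ∎

For $\tau=\beta^{\log_4(1/\psi)}$, equation (EXP) gives $\Delta=\kappa(\beta)\log_4(1/\psi)$, where $\kappa$ depends only on $\beta$. It equals $1$ for $\beta\ge\beta_*$. For $1<\beta\le\beta_*$, its graph is parametrized by
$$\kappa=\frac{\ln2}{R(\lambda)},\qquad\beta=2^{B(\lambda)/R(\lambda)},\qquad0<\lambda\le\frac18.$$

*Table 1: Rounded values of the factor $\kappa$ by which a smaller radius increases the exponent.*

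| $\lambda$ | $0.01$ | $0.04$ | $0.09$ | $1/8$ |
|---|---|---|---|---|
| $\beta$ | $1.051$ | $1.122$ | $1.246$ | $1.381$ |
| $\kappa$ | $2.43$ | $1.36$ | $1.05$ | $1$ |

### 5.3 The critical radius

Above $\beta_*$, the loss in Theorem 5.5 can be reduced to a single degree. The product $\prod_i(x_i-\frac12)$ takes alternating values $\pm2^{-d}$ on all levels of the cube, but only the levels near $d/2$ contribute appreciably to its top coefficient. We keep only those levels. The resulting vector is an approximate eigenvector of $K$ with eigenvalue $c(1/2)=1/8$, which explains the location of the threshold.

**Theorem 5.6** (Critical radius). *Fix $\beta>1$.*

1. *If $\beta>\beta_*$, then $D^*(\psi,\tau)\le D+1$ for all sufficiently small $\psi$ and all $\tau\ge\beta^D$.*
2. *If $\beta<\beta_*$, there is a $\delta>0$ such that for all sufficiently small $\psi$ and all $2\le\tau\le\beta^D$, the worst-case output size of OAVI is $\Omega(n^{(1+\delta)D})$.*

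*Proof.* For the first claim, choose $\eta>0$ with $B(1/8+\eta)<\ln\beta$, and let $d=D+1$. Let $\mathbf v$ be the vector of Lemma 4.3 for $s=1/2$. Let $\mathbf v'$ be its orthogonal projection onto the eigenvectors of $K$ with eigenvalue at most $1/8+\eta$. Then
$$\|\mathbf v-\mathbf v'\|_\infty\le\|\mathbf v-\mathbf v'\|_2\le\eta^{-1}\|K\mathbf v-\tfrac18\mathbf v\|_2=o(1).$$
Put $\mathbf a=H^{-1}\mathbf v'$, so that $\|H\mathbf a\|_\infty\le1+o(1)$. The binomial distribution has standard deviation $\sqrt d/2=o(d^{3/5})$, so the top coefficient is
$$a_d=\sum_z(-1)^z\binom dzv'_z=\sum_z\binom dz(\phi_z+o(1))=(1+o(1))2^d.$$
By Lemmas 4.1 and 4.2, the eigenvalues of $H^{-1}$ have modulus $e^{d(A(\lambda)-B(\lambda))+o(d)}$. For $\lambda\le1/8+\eta$, equation (4.1) gives $A(\lambda)-B(\lambda)=R(\lambda)+B(\lambda)\le\ln2+B(1/8+\eta)$. Hence, for large $d$,
$$\|\mathbf a/a_d\|_1\le e^{dB(1/8+\eta)+o(d)}\le\beta^{d-1}\le\tau.$$
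It follows that $E_d(\tau)^2\le(1+o(1))4^{-D-1}\le\psi$, and Lemma 3.2 applies.

For the second claim, fix $\beta'\in(\beta,\beta_*)$. For small $\psi$, we have $\tau\le(\beta')^{\log_4(1/\psi)}$, and so $\Delta\ge\kappa(\beta')(D-1)$. By (4.2), $\kappa(\beta')>1$. Apply Theorem 5.2. ∎

**Remark 5.7** (The extra degree is necessary). Let $\psi=4^{-D}$, $2\le\tau<(3/2)^D$, and $X=\{0,1\}^n$ with $n>D$. A polynomial with leading term $x_S$ and leading coefficient $1$ has Fourier coefficient $\pm2^{-|S|}$ at $S$. If $|S|\le D$ and its mean squared error is at most $\psi$, then Parseval's identity forces $|S|=D$ and forces it to agree with $\prod_{i\in S}(x_i-\frac12)$ on $X$. Its norm is then at least $(3/2)^D>\tau$. Thus, OAVI reaches degree $D+1$.

## Appendix A. The functions $A$ and $B$

*Proof of Lemma 2.3.* For $0<\lambda<4/27$, the cubic $P(s)=\lambda-c(s)=s^3-s^2+\lambda$ has roots $s_0<0<s_1<2/3<s_2<1$. The function $\theta_\lambda$ vanishes exactly on $[s_1,s_2]$. It increases with $\lambda$ and has only logarithmic singularities, which gives continuity and strict monotonicity of $A$ and $B$.

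On $[0,s_1]$, we have $(1-s_1)s^2\le c(s)\le s^2$. On $[s_2,1]$, we have $s_2^2(1-s)\le c(s)\le1-s$. Since $\int_0^1\operatorname{arcosh}(1/x)\,dx=\pi/2$ and $\int_0^1\operatorname{arcosh}(1/\sqrt x)\,dx=1$, it follows that
$$\pi\sqrt\lambda\le A(\lambda)\le\pi\sqrt{\lambda/(1-s_1)},\qquad2\lambda\le B(\lambda)\le2\lambda/s_2^2.$$
As $\lambda\to0$, we have $s_1\to0$ and $s_2\to1$, which proves the asymptotics.

**The sign of $R'$.** Write $I(a,b)=\int_a^bP(s)^{-1/2}ds$. Where $\theta_\lambda(s)$ is positive, it equals $\int_{c(s)}^\lambda(\nu(\nu-c(s)))^{-1/2}d\nu$. By Tonelli's theorem,
$$\sqrt\lambda\,A'(\lambda)=I(0,s_1),\qquad\sqrt\lambda\,B'(\lambda)=I(s_2,1).$$
We use two classical facts about the real elliptic curve $y^2=P(s)$. First, $I(s_0,s_1)=I(s_2,\infty)=:\Omega$. Second, the map $(s,y)\mapsto\pm I(s,\infty)$, signed according to $y$, is a group isomorphism from the unbounded component to $\mathbb R/2\Omega\mathbb Z$, and the points of order three are inflection points.

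As $y$ runs from $0$ to $\sqrt\lambda$, the three roots of $P(s)=y^2$ move monotonically from $s_0$ to $0$, from $s_1$ to $0$, and from $s_2$ to $1$. Their sum is always $1$, so their differentials sum to zero. Dividing by $y$ and integrating gives $I(0,s_1)=I(s_0,0)+I(s_2,1)$. Hence, $2I(0,s_1)=\Omega+I(s_2,1)$, and
$$2\sqrt\lambda\,R'(\lambda)=\Omega-3I(s_2,1).$$
Define $s_3>s_2$ by $I(s_2,s_3)=\Omega/3$. Then $R'$ has the sign of $s_3-1$. Since $I(s_3,\infty)=2\Omega/3$, the points above $s_3$ have order three, so $s_3$ is a zero of $F=2PP''-(P')^2$. On $(s_2,\infty)$, we have $F'=12P>0$, and $F(1)=8\lambda-1$. Therefore, $R'$ has the sign of $1-8\lambda$.

**The value $B(1/8)$.** Let $\lambda=1/8$, $x=2s$, and $Y=\sqrt{8P}=\sqrt{x^3-2x^2+1}$. The roots of $Y^2$ are $-1/\varphi$, $1$, and $\varphi$. Integration by parts gives
$$B(1/8)=\int_{s_2}^1(1-s)\,\theta_\lambda'(s)\,ds=\int_\varphi^2\Big(3-\frac4x\Big)\frac{dx}{2Y}.$$
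Using $(x-1)(x+1)^2-(x^2-x-1)=x^3$, one checks that
$$\frac d{dx}\operatorname{artanh}\frac Y{x^2-1}=\Big(\frac3x-1\Big)\frac1{2Y}.$$
The integral of this expression over $[\varphi,2]$ is $\operatorname{artanh}\frac13=\frac12\ln2$. Moreover, $3-\frac4x=\frac53-\frac43(\frac3x-1)$, and $s_3=1$ implies $\int_\varphi^2dx/Y=\frac13\int_\varphi^\infty dx/Y$. Thus,
$$B(1/8)=\frac5{18}\int_\varphi^\infty\frac{dx}Y-\frac23\ln2.$$
For a monic cubic $Y^2$ with real roots $e_1>e_2>e_3$, Gauss's formula states that $\int_{e_1}^\infty dx/Y=\pi/\operatorname{agm}(\sqrt{e_1-e_3},\sqrt{e_1-e_2})$. This gives (1.1). ∎

## Appendix B. End entries of the eigenvectors

*Proof of Lemma 4.2.* By compactness and the continuity of $A$ and $B$, it suffices to consider a sequence of unit eigenvectors whose eigenvalues $\lambda_d$ converge to some $\lambda\in[0,4/27]$. Let $s_1\le s_2$ be the solutions of $c(s)=\lambda$ in $[0,1]$. With $u_z=(-1)^zf_z$ and $u_{-1}=u_{d+1}=0$, the eigenvalue equation reads
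$$b_z(u_z+u_{z+1})+b_{z-1}(u_z+u_{z-1})=(4d^3\lambda_d-z)u_z.\tag{B.1}$$

**Upper bounds on $|f_0|$ and $|f_d|$.** Suppose first that $\lambda>0$, and fix $0<\eta<\lambda/2$. Write $\{s\in[0,1]\mid c(s)\le\lambda-2\eta\}=[0,\sigma_1]\cup[\sigma_2,1]$. On this set, define
$$\vartheta(s)=2\operatorname{arcosh}\sqrt{\frac{\lambda-\eta}{c(s)+\eta}}.$$
For $z/d$ in this set, put $r_z=e^{\vartheta(z/d)}\ge1$ and $\bar b_z=d^3(c(z/d)+\eta)$. For large $d$,
$$\max\{b_z,b_{z-1}\}\le\bar b_z,\qquad4d^3\lambda_d-z\ge4d^3(\lambda-\eta)=\bar b_z(2+r_z+r_z^{-1}).$$

Choose the sign of $\mathbf f$ so that $u_0>0$. We claim that $u_{z+1}\ge r_zu_z>0$ for $0\le z\le\sigma_1d$. In this range, $r_z$ is nonincreasing, so the induction hypothesis gives $0\le u_{z-1}\le u_z/r_z$. Then (B.1) yields $b_z(u_z+u_{z+1})\ge\bar b_z(1+r_z)u_z$, which proves the claim. The same induction, run downward from $z=d$, gives $|u_{z-1}|\ge r_z|u_z|$ for $\sigma_2d\le z\le d$.

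Since all $|u_z|\le1$, we obtain
$$|f_0|\le\exp\Big(-d\int_0^{\sigma_1}\vartheta+o(d)\Big),\qquad|f_d|\le\exp\Big(-d\int_{\sigma_2}^1\vartheta+o(d)\Big).$$
As $\eta\to0$, the integrals increase to $A(\lambda)$ and $B(\lambda)$, which proves the upper bounds. The argument also shows that $\max_z|f_z|$ is attained at an index in $[\sigma_1d,\sigma_2d]$, where $\sigma_i\to s_i$ as $\eta\to0$. For $\lambda=0$, these conclusions are trivial with $\sigma_1=0$ and $\sigma_2=1$.

**Lower bounds on $|f_0|$ and $|f_d|$.** For $0\le z<d$, write (B.1) as $(u_{z+1},u_z)^\top=T_z(u_z,u_{z-1})^\top$. Then
$$\|T_z\|=O\Big(\frac{d^3}{(z+1)^2(d-z)}\Big).$$
For small fixed $\delta>0$, the matrices with $z/d\notin[\delta,1-\delta]$ therefore contribute a factor of at most $\exp(O(d\delta\ln(1/\delta)))$ to any product $T_z\cdots T_0$. For the remaining indices, $T_z=T(z/d)+o(1)$ uniformly, where
$$T(s)=\begin{pmatrix}4\lambda/c(s)-2&-1\\1&0\end{pmatrix}.$$
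This matrix has determinant $1$ and spectral radius $e^{\theta_\lambda(s)}$. By Schur triangularization, $\|T(s)^j\|\le C_\delta\,je^{j\theta_\lambda(s)}$ for $j\ge1$ and $s\in[\delta,1-\delta]$. For fixed $j$ and large $d$, a product of $j$ consecutive matrices in this range, starting at $z$, thus has norm at most $2C_\delta\,je^{j\theta_\lambda(z/d)}$.

Split the product into such groups and fewer than $j$ leftover factors. Letting $d\to\infty$, then $j\to\infty$, and then $\delta\to0$ gives, uniformly in $z$,
$$|f_z|\le|f_0|\exp\Big(d\int_0^{z/d}\theta_\lambda+o(d)\Big).$$
Solving (B.1) for $u_{z-1}$ instead leads to the same limiting matrices, and hence to
$$|f_z|\le|f_d|\exp\Big(d\int_{z/d}^1\theta_\lambda+o(d)\Big).$$
Apply both estimates at a maximizing index in $[\sigma_1d,\sigma_2d]$, where $|f_z|\ge(d+1)^{-1/2}$. Since $\theta_\lambda$ vanishes between $s_1$ and $s_2$, we have $\int_0^{\sigma_2}\theta_\lambda\to A(\lambda)$ and $\int_{\sigma_1}^1\theta_\lambda\to B(\lambda)$ as $\eta\to0$. This proves the lower bounds. ∎

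## Appendix C. Subexponential radii

*Proof of Lemma 5.4.* Fix $\epsilon\in(0,1)$ and let $\xi=(1-\epsilon)\sqrt{8d\ln\tau}$. Then $\xi/\sqrt d\to\infty$ and $\xi/d\to0$. Consider the multi-affine polynomial
$$g(\mathbf x)=\int_{\mathbb R}\frac{e^{i\xi w}}{(1-i\sqrt d\,w)^2}\prod_{j=1}^d\big(\tanh^2w+x_j\operatorname{sech}^2w\big)\,dw.$$
The substitution $w\mapsto-w$ shows that its coefficients are real.

The integrand is holomorphic on the strip $0\le\operatorname{Im}w\le\pi/4$ and decays there as $O(|w|^{-2})$. We may therefore integrate along $w=u+iv$ for any fixed $v\in[0,\pi/4]$. On this line, the first factor has $L^1$-norm at most $\pi d^{-1/2}e^{-\xi v}$, and
$$|\sinh w|^2=\sinh^2u+\sin^2v,\qquad|\cosh w|^2=\sinh^2u+\cos^2v.$$

**Values.** At a vertex with $z$ zeros, the product equals $\tanh^{2z}w$, which has modulus $1$ for $v=\pi/4$. Hence,
$$\|g\|_\infty\le\pi d^{-1/2}e^{-\pi\xi/4}.$$

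**Coefficients.** We have $|\tanh w|^2+|\operatorname{sech}w|^2\le1+2\tan^2v$. Choosing $v=\xi/(4d)\to0$ gives
$$\|g\|_1\le\pi d^{-1/2}\exp(2d\tan^2v-\xi v)=d^{-1/2}\exp\Big(-(1+o(1))\frac{\xi^2}{8d}\Big).$$

**Top coefficient.** Let $S(\zeta)=\int_{\mathbb R}e^{i\zeta w}\operatorname{sech}^{2d}w\,dw$. Euler's beta integral gives $S(\zeta)=2^{2d-1}|\Gamma(d+i\zeta/2)|^2/\Gamma(2d)$. By the product formula for $\Gamma$ and the inequality $\cosh w\le e^{w^2/2}$,
$$S(\zeta)=S(0)\prod_{l\ge d}\Big(1+\frac{\zeta^2}{4l^2}\Big)^{-1}\ge\sqrt{\frac\pi d}\,\exp\Big(-\frac{\zeta^2}{4(d-1)}\Big).$$
Since $(1-i\sqrt d\,w)^{-2}=\int_0^\infty re^{-r}e^{ir\sqrt d\,w}\,dr$, the top coefficient of $g$ is
$$\int_0^\infty re^{-r}S(\xi+r\sqrt d)\,dr\ge d^{-1/2}\exp\Big(-(1+o(1))\frac{\xi^2}{4d}\Big),$$
where we kept only the range $r\le1$.

Dividing $g$ by its top coefficient gives a monic polynomial whose coefficient norm is at most
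$$e^{(1+o(1))\xi^2/(8d)}=\tau^{(1-\epsilon)^2+o(1)}\le\tau.$$
Because $\xi^2/d=o(\xi)$, its supremum norm is at most $e^{-(1-o(1))\pi\xi/4}$. Finally, $\pi\xi/4=(1-\epsilon)\pi\sqrt{(d\ln\tau)/2}$, and $\epsilon$ was arbitrary. ∎
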